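\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\gt}{\tilde\gamma}
\newcommand{\Fst}{F_{\rm st}}
\newcommand{\Hst}{H_{\rm st}}
\newcommand{\WR}{W_{\rm R}}
\newcommand{\WI}{W_{\rm I}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KK}{\mathcal K}
\newcommand{\CC}{\mathcal C}
\newcommand{\dd}{\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}

\title{Anderson transition in the steady state of disordered\\ Lindbladian fermions on the Bethe lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Free fermions that hop in a random potential and exchange particles with random on-site baths relax to a Gaussian steady state. We ask whether the natural orbitals of this state are localised, for independent, uniformly distributed site energies, gain rates and loss rates. On the Bethe lattice we prove that both phases exist. At weak disorder the modular Hamiltonian has purely continuous spectrum. At strong disorder it has a basis of exponentially decaying eigenvectors. The second statement also holds on $\mathbb Z^d$, and a sufficiently strong random potential guarantees it at every non-zero dissipation strength. This answers a question of Thompson, Huang and Kamenev. On a Bethe lattice of large branching number we also find a range of disorder in which the relaxation modes are localised, although the steady state has no normalisable natural orbital. We do not locate the critical line, and we do not decide whether the continuous spectrum is absolutely continuous.
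\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
In a closed system, localisation is a property of the Hamiltonian. An insulator has normalisable eigenstates, and a metal has continuous spectrum. On the Bethe lattice the existence of both phases has long been established rigorously~\cite{AM,Klein}.

For free fermions with gain and loss the Hamiltonian has two successors. A non-Hermitian matrix $H$ governs the relaxation, and its eigenvectors are the transient modes. The modular Hamiltonian $\Hst$ defines the Gaussian steady state~\cite{Prosen,TK}, and its eigenvectors are the natural orbitals. Parfenov and Burmistrov~\cite{PB} take $\Hst$ as the object that should detect localisation in an open system, and as a first step they compute its density of states in the zero-dimensional limit. For a cubic lattice, Thompson, Huang and Kamenev~\cite{THK} found numerically that $H$ and $\Hst$ have separate localisation transitions. In their ``phase IV'' the transient modes are localised and the natural orbitals are extended. They left open whether this phase ends at strong potential disorder, or survives for every strength of the potential once the dissipation is weak enough.

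To our knowledge, however, neither phase of $\Hst$ has been established rigorously in this model, on any lattice. The matrix $\Hst$ is given only implicitly, by a Lyapunov equation. Its range is infinite, its entries are correlated, and a change of one bath is a perturbation of infinite rank. In this paper we prove three results for the model of Ref.~\cite{THK}, with its uniform distributions of energies and rates.
\begin{enumerate}
\item[(a)] On the Bethe lattice at weak disorder, $\Hst$ has no eigenvectors (Theorem~\ref{th:ext}).
\item[(b)] On the Bethe lattice and on $\mathbb Z^d$, all natural orbitals are localised as soon as either kind of disorder is strong (Theorem~\ref{th:loc}). Phase IV therefore ends at a finite potential disorder.
\item[(c)] On the Bethe lattice with a large branching number, phase IV exists (Theorems~\ref{th:ext} and~\ref{th:modes}).
\end{enumerate}

Our starting point is the picture of Ref.~\cite{PB}, in which the steady state is the noise of the baths, transported by the Hamiltonian during the lifetime of a particle. For on-site baths this picture is exact. Each bath acts on an orbital through the signal that the orbital, when left to evolve, produces at the site of that bath. Two distant orbitals are coupled if their signals overlap at a bath between them. On a weakly disordered tree every orbital sends an appreciable signal to exponentially many baths, and the resulting couplings are too many for it to stay normalisable.

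The paper is organised as follows. Section~\ref{sec:model} defines the model and states the theorems. In Sec.~\ref{sec:sum} we write the steady state as a sum over the baths. The extended phase, the localised phase and the transient modes are treated in Secs.~\ref{sec:ext}, \ref{sec:loc} and \ref{sec:modes}. Section~\ref{sec:earlier} compares the results and methods with earlier work, and Sec.~\ref{sec:concl} concludes. Two lemmas are proved in the Appendices.

\section{Model and results}\label{sec:model}
The lattice is a Cayley graph, of degree $\Delta$, of an infinite finitely generated group. The examples that matter are $\mathbb Z^d$ and the Bethe lattice with branching number $K\ge2$, for which $\Delta=K+1$. We denote the origin by $o$ and the graph distance by $|x-y|$, and put $|x|=|x-o|$. The group acts by ``translations''.

The single-particle Hamiltonian is $H_0=A+\omega$, where $A$ is the adjacency matrix and $\omega$ is a diagonal potential. Each site carries the jump operators $\sqrt{\gamma_x}\,\hat c_x$ and $\sqrt{\gt_x}\,\hat c_x^\dagger$. As in Ref.~\cite{THK}, all parameters are independent and uniformly distributed,
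\begin{equation}
\omega_x\in[-\WR/2,\WR/2],\qquad \gamma_x,\gt_x\in[0,\WI],\qquad \WR\ge0,\quad \WI>0 .
\end{equation}
The rates are not bounded below, so no dissipative gap is assumed. We write $W=\max(\WR,\WI)$.

Let $Q$ and $D$ be diagonal, with $Q_x=\frac12(\gamma_x+\gt_x)$ and $D_x=\gamma_x-\gt_x$, and let $H=H_0-iQ$. The distribution matrix $F_{xy}=\langle[\hat c_x,\hat c_y^\dagger]\rangle$ evolves according to~\cite{Prosen,TK}
\begin{equation}\label{eq:kinetic}
\partial_tF=-i(HF-FH^\dagger)+D .
\end{equation}
We work directly on the infinite lattice. By Lemma~\ref{lem:sum} below, every solution with bounded initial data converges strongly to
\begin{equation}\label{eq:Fst}
\Fst=\int_0^\infty\dd t\,e^{-iHt}De^{iH^\dagger t}=\tanh(\Hst/2).
\end{equation}
The operators $\Fst$ and $\Hst$ have the same eigenvectors and the same spectral type.

\begin{theorem}[Extended natural orbitals]\label{th:ext}
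On the Bethe lattice with any $K\ge2$ there is $W_1(K)>0$ such that, for $W\le W_1(K)$, the operator $\Hst$ almost surely has no eigenvectors in $\ell^2$. For all sufficiently large $K$ one can take $W_1(K)=K^{0.508}$.
\end{theorem}

\begin{theorem}[Localised natural orbitals]\label{th:loc}
There is $W_0(\Delta)<\infty$ such that, on every lattice of degree $\Delta$ as above and for $W\ge W_0(\Delta)$, the operator $\Hst$ almost surely has pure point spectrum, and each eigenvector satisfies $|\psi(x)|\le C_\psi e^{-|x|}$.
\end{theorem}

\begin{theorem}[Localised transient modes]\label{th:modes}
There is an absolute constant $C_*$ such that, on the Bethe lattice and for $\WR\WI\ge C_*K\ln K$, the operator $H$ almost surely has a countable family of eigenvectors $r_\alpha$ with
\begin{equation}\label{eq:complete}
\sum_y(3/2)^{|y|}|r_\alpha(y)|^2<\infty,\qquad \sum_\alpha r_\alpha(x)r_\alpha(y)=\delta_{xy}\quad\text{for all }x,y .
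\end{equation}
The second series converges absolutely.
\end{theorem}

The second identity in \eqref{eq:complete} is the completeness relation of a complex symmetric matrix, whose left eigenvectors are the transposed right ones.

On the Bethe lattice, Theorems~\ref{th:ext} and \ref{th:loc} show that the modular spectrum changes from purely continuous to pure point along every ray in the $(\WR,\WI)$ plane with $\WI>0$. Theorem~\ref{th:loc} covers $\WR\ge W_0$ with arbitrarily small $\WI$, which is the region in question in Ref.~\cite{THK}. For large $K$, Theorems~\ref{th:ext} and \ref{th:modes} hold simultaneously in the square
\begin{equation}\label{eq:IV}
(C_*K\ln K)^{1/2}\le\WR,\ \WI\le K^{0.508}.
\end{equation}
This is phase IV. The exponent $0.508$ is not optimised. What matters is that it exceeds $1/2$.

\section{The steady state as a sum over the baths}\label{sec:sum}
\subsection{Signals}
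The signal of a vector $\psi\in\ell^2$ at the site $x$ is the function
\begin{equation}\label{eq:signal}
(O_x\psi)(t)=\sqrt{2Q_x}\,\big(e^{iH^\dagger t}\psi\big)(x),\qquad t\ge0,
\end{equation}
regarded as an element of $L^2(\mathbb R_+)$. It is non-zero whenever $\psi(x)\ne0$. We put $T_x=O_x^\dagger O_x$ and, for a set of sites $S$, $O_S=\bigoplus_{x\in S}O_x$. The imbalance of the bath at $x$ is $v_x=D_x/2Q_x$.

Given $H$, the $v_x$ are independent and uniform on the intervals $[-w_x,w_x]$, where $w_x=\min(1,\WI/Q_x-1)$. From the triangular law of $Q_x$,
\begin{equation}\label{eq:tails}
\PP(Q_x<\lambda\WI)\le2\lambda^2,\qquad \PP(w_x<\lambda)\le2\lambda^2 .
\end{equation}
The operators $T_x$ depend on $H$ only.

\begin{lemma}\label{lem:sum}
Almost surely $e^{iH^\dagger t}\to0$ strongly as $t\to\infty$, and
\begin{equation}\label{eq:sum}
\Fst=\sum_xv_xT_x,\qquad \sum_xT_x=1 .
\end{equation}
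Moreover $\EE\tr T_x=1$.
\end{lemma}

\begin{proof}
The operator $X_t=e^{-iHt}e^{iH^\dagger t}$ has the derivative $-2e^{-iHt}Qe^{iH^\dagger t}$. It therefore decreases to a limit $X\ge0$, and $\sum_xT_x=1-X$. The limit is stationary, $i[H_0,X]+\{Q,X\}=0$. By translation invariance the $(o,o)$ entry of the commutator has zero mean. Hence $\EE[Q_oX_{oo}]=0$, and $X=0$. Inserting $D_x=2Q_xv_x$ in \eqref{eq:Fst} gives \eqref{eq:sum}. Finally, $\EE\tr T_o=\sum_x\EE(T_o)_{xx}=\sum_x\EE(T_x)_{oo}=1$.
\end{proof}

The convergence to $\Fst$ follows from $F(t)-\Fst=e^{-iHt}[F(0)-\Fst]e^{iH^\dagger t}$. Since $|v_x|<1$, we have $-1\le\Fst\le1$, and $\pm1$ are not eigenvalues. Thus $\Hst$ is a well-defined self-adjoint operator. From now on $F$ stands for $\Fst$, and
\begin{equation}
G=(F-f-i\eta)^{-1},\qquad \KK_{xy}=O_xGO_y^\dagger,\qquad |f|\le1,\quad 0<\eta\le1 .
\end{equation}
We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm. From $\sum_yT_y=1$ and $\im G=\eta\,GG^\dagger$ we get the sum rule
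\begin{equation}\label{eq:ward}
\sum_y\|\KK_{xy}\|_2^2=\frac1\eta\,\tr\im\KK_{xx}.
\end{equation}

\subsection{Three known facts}
\begin{enumerate}
\item[(F1)] \emph{Weak $L^1$ bound}~\cite[Eq.~(1.14) and App.~C]{AENSS}. Let $B$ be maximally dissipative, $\im B\ge0$, and let $M_1,M_2$ be Hilbert--Schmidt operators. The set of real $t$ with $\|M_1(B-t+i0)^{-1}M_2\|_2>\lambda$ has Lebesgue measure at most $C\|M_1\|_2\|M_2\|_2/\lambda$, where $C$ is absolute.
\item[(F2)] \emph{Spectral averaging}~\cite{CH}. Let $B$ be self-adjoint, $O$ bounded, and $N\subset\mathbb R$ a Borel set of measure zero. Then $O\,\mathbf 1_N(B+tO^\dagger O)=0$ for almost every $t$.
\item[(F3)] \emph{Decay of correlations on the Bethe lattice}~\cite[Theorem~3.1]{BSV}. Let the events $\mathcal A_x$ and $\mathcal B_x$ be functions of independent, identically distributed site variables, covariant under all automorphisms of the tree. Then, with $k=|x-y|$,
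\[
\PP(\mathcal A_x\cap\mathcal B_y)\le\PP(\mathcal A_x)\PP(\mathcal B_y)+(k+1)K^{-k/2}\sqrt{\PP(\mathcal A_x)\PP(\mathcal B_y)} .
\]
(The reference bounds the covariance of one square-integrable function with its translate. The case of two functions follows by polarisation.)
\end{enumerate}
Some events below are defined by the existence of a vector in $\ell^2$. They are projections of Borel sets, so they are universally measurable, and the vector can be chosen measurably by the Jankov--von Neumann theorem.

\section{Extended natural orbitals}\label{sec:ext}
In this section we prove Theorem~\ref{th:ext}. We assume that eigenvectors exist and show that the sum rule \eqref{eq:ward} is then violated. Throughout, $\epsilon=1/120$, and constants may depend on $K$, $\WR$ and $\WI$.

\subsection{Every signal spreads}
Let $h=2W$, so that $|H_{xx}|\le h$. Let $J$ be the segment $\{E-ih:\ E\in\mathbb R,\ |E|\le2\sqrt K+h\}$. For a unit vector $\psi$ we define
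\begin{equation}
u_E=(H^\dagger-E)^{-1}\psi,\qquad N_z(\psi)^2=\int_J|\dd E|\,|u_E(z)|^2 .
\end{equation}
For $E\in J$ we have $\im(H^\dagger-E)\ge h$. Hence
\begin{equation}\label{eq:laplace}
\sum_zN_z(\psi)^2\le\frac{|J|}{h^2},\qquad \sqrt{2Q_z}\,u_E(z)=-i\int_0^\infty\dd t\,e^{-iEt}(O_z\psi)(t).
\end{equation}
The last integral is a linear functional of the signal, with norm $(2h)^{-1/2}$.

\begin{lemma}\label{lem:spread}
There is $W_1(K)>0$, equal to $K^{0.508}$ for large $K$, with the following property. If $W\le W_1(K)$, then for every realisation and every unit vector $\psi$ with $\psi(o)\ne0$,
\begin{equation}\label{eq:spread}
\sum_{|z|=n}N_z(\psi)\ge K^{(1/2-\epsilon)n}\quad\text{for infinitely many }n .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:spread}. By \eqref{eq:laplace} the sum cannot exceed $CK^{n/2}$, so the signal is spread almost as evenly as possible. This lemma is the only place where weak disorder is used.

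\subsection{Resonant sites}
Suppose that $F$ has an eigenvector with positive probability. Let $\mathcal E(f)$ be the event that, for some $t\in[-w_o,w_o]$, the operator $F+(t-v_o)T_o$ has a unit eigenvector $\psi$ with eigenvalue $f$ and $\psi(o)\ne0$. This event does not depend on $v_o$.

We claim that $\int\dd f\,\PP(\mathcal E(f))>0$. Otherwise, for almost every value of the variables other than $v_o$, the set of $f$ for which $\mathcal E(f)$ occurs has measure zero. By (F2), for almost every $v_o$ all eigenvectors of $F$ then vanish at $o$. By translation invariance they vanish everywhere, a contradiction.

To each $n$ we attach the scales
\begin{equation}\label{eq:scales}
R=K^n,\qquad b=R^{-1+17\epsilon},\qquad \eta=R^{-1-14\epsilon}.
\end{equation}
A sphere of radius $n$ has at most $2R$ sites. We write $\lesssim$ for an inequality that holds for large $n$ up to a factor $Cn^C$.

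By (F1) and Lemma~\ref{lem:sum}, $\int\dd f\,\PP(\|\KK_{oo}\|>R^{3\epsilon})\le CR^{-3\epsilon}$. Also $\int\dd f\,\EE\tr\im\KK_{oo}\le\pi$. The Markov inequality and the Borel--Cantelli lemma show that, for almost every $f$ and all large $n$,
\begin{equation}\label{eq:goodf}
\PP\big(\|\KK_{oo}\|>R^{3\epsilon}\big)\le n^2R^{-3\epsilon},\qquad \EE\tr\im\KK_{oo}\le n^2 .
\end{equation}
We fix such an $f$ with $\PP(\mathcal E(f))>0$.

A site $x$ is \emph{resonant} if there are a unit vector $\psi_x$ and a real number $a_x$ with
\begin{equation}\label{eq:res}
(F-f)\psi_x=a_xT_x\psi_x,\qquad |a_x|\le b,\qquad \sum_{|z-x|=n}N_z(\psi_x)\ge R^{1/2-\epsilon}.
\end{equation}
We choose $(\psi_o,a_o)$ measurably and define $(\psi_x,a_x)$ by translation. Let $p$ be the probability that a site is resonant.

Let $\mathcal E_n$ be the event $\mathcal E(f)$ with the extra condition that $\psi$ satisfies the inequality \eqref{eq:spread} for the given $n$. By Lemma~\ref{lem:spread}, infinitely many $\mathcal E_n$ occur on $\mathcal E(f)$. Hence $\sum_n\PP(\mathcal E_n)=\infty$, and $\PP(\mathcal E_n)\ge n^{-2}$ for infinitely many $n$. From now on $n$ runs over these values. Given $\mathcal E_n$, we have $|v_o-t|\le b$ with probability at least $b/2$, and then $o$ is resonant. Thus
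\begin{equation}\label{eq:p}
p\gtrsim b,\qquad pR\gtrsim R^{17\epsilon}.
\end{equation}

A site $z$ is \emph{regular} if
\begin{equation}
\|\KK_{zz}\|\le R^{3\epsilon},\qquad Q_z\ge R^{-2\epsilon},\qquad w_z\ge R^{-2\epsilon}.
\end{equation}
By \eqref{eq:tails} and \eqref{eq:goodf}, a site is irregular with probability $\lesssim R^{-3\epsilon}$. Resonance and regularity are covariant under all automorphisms, so (F3) applies to them.

\subsection{Pairs of resonances with overlapping signals}
Let $x$ be resonant. The sites with $N_z(\psi_x)<\frac14R^{-1/2-\epsilon}$ contribute at most $\frac12R^{1/2-\epsilon}$ to the sum in \eqref{eq:res}. By \eqref{eq:laplace} and the Cauchy--Schwarz inequality, the sphere contains at least $2c_1R^{1-2\epsilon}$ other sites, for some $c_1>0$. Since $\sum_z\|O_z\psi_x\|^2=1$, at least $c_1R^{1-2\epsilon}$ sites $z$ satisfy
\begin{equation}\label{eq:link}
|z-x|=n,\qquad N_z(\psi_x)\ge\tfrac14R^{-1/2-\epsilon},\qquad \|O_z\psi_x\|^2\le c_1^{-1}R^{-1+2\epsilon}.
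\end{equation}
We say that $x$ is \emph{linked} to $z$ if $x$ is resonant, $z$ is regular, and \eqref{eq:link} holds.

For fixed $x$, consider the mean number of $z$ at distance $n$ such that $x$ is resonant and $z$ is irregular. By (F3) and \eqref{eq:p} it is $\lesssim pR^{1-3\epsilon}+\sqrt{pR}\lesssim pR^{1-3\epsilon}$. So a site is linked on average to $\gtrsim pR^{1-2\epsilon}$ sites. By translation invariance, the number $\mathcal N$ of sites that are linked to $o$ has the same mean,
\begin{equation}\label{eq:EN}
\EE\mathcal N\gtrsim pR^{1-2\epsilon}.
\end{equation}

For each $x$ linked to $o$ let $\phi_x=O_o\psi_x$, and put $M=\sum_x|\phi_x\rangle\langle\phi_x|$. Testing $M$ on the functionals in \eqref{eq:laplace} and integrating over $J$ gives
\[
\frac{|J|}{2h}\,\|M\|\ge2Q_o\sum_xN_o(\psi_x)^2\ge\frac18\,\mathcal NR^{-1-4\epsilon}.
\]
Therefore, for some $c_2>0$,
\[
\sum_{x,y}|\langle\phi_x,\phi_y\rangle|^2=\|M\|_2^2\ge4c_2^2\,\mathcal N^2R^{-2-8\epsilon}.
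\]
Each term is at most $c_1^{-2}R^{-2+4\epsilon}$. Hence at least $c_1^2c_2^2\,\mathcal N^2R^{-12\epsilon}$ ordered pairs satisfy
\begin{equation}\label{eq:overlap}
|\langle\phi_x,\phi_y\rangle|\ge c_2R^{-1-4\epsilon}.
\end{equation}
By \eqref{eq:EN}, the mean number of these pairs is $\gtrsim p^2R^{2-16\epsilon}$.

Most of them are far apart. Let $l=\lceil17\epsilon n\rceil$. The sphere contains at most $2RK^k$ ordered pairs at mutual distance $2k$. By (F3) and \eqref{eq:p}, the mean number of resonant pairs on the sphere with $|x-y|<2(n-l)$ is at most
\[
\sum_{k<n-l}2RK^k\big[p^2+(2k+1)K^{-k}p\big]\lesssim p^2R^{2-17\epsilon}+pR\lesssim p^2R^{2-17\epsilon}.
\]
Let $\Pi$ be the set of pairs with $|x|=|y|=n$ and $|x-y|\ge2(n-l)$. We call a pair in $\Pi$ \emph{coupled} if both sites are linked to $o$ and \eqref{eq:overlap} holds. We have shown that
\begin{equation}\label{eq:pairs}
\sum_{(x,y)\in\Pi}\PP\big((x,y)\text{ is coupled}\big)\gtrsim b^2R^{2-16\epsilon}.
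\end{equation}

\subsection{Violation of the sum rule}
Fix a realisation in which $(x,y)$ is coupled. We show that $\KK_{xy}$ is large on average over the single bath variable $v_o$.

Let $\xi_x=a_xO_x\psi_x$ and $\xi_y=a_yO_y\psi_y$. These vectors have norm at most $b$. Equation~\eqref{eq:res} reads $(F-f)\psi_y=O_y^\dagger\xi_y$, and similarly for $x$. Applying $O_oG$ and $O_oG^\dagger$, we get
\begin{equation}\label{eq:inout}
\KK_{oy}\xi_y=\phi_y+i\eta\,O_oG\psi_y,\qquad \KK_{xo}^\dagger\xi_x=\phi_x-i\eta\,O_oG^\dagger\psi_x .
\end{equation}
We have $\|O_oG\|^2=\|O_oG^\dagger\|^2=\|\im\KK_{oo}\|/\eta$, and $o$ is regular. So the last term in each identity has norm at most $(\eta R^{3\epsilon})^{1/2}=R^{-1/2-11\epsilon/2}$.

Now replace $v_o$ by $v_o+t$, keep $\xi_x$ and $\xi_y$ fixed, and put $\chi(t)=\langle\xi_x,\KK_{xy}(t)\xi_y\rangle$. The resolvent identity gives $\KK_{xy}(t)=\KK_{xy}-t\,\KK_{xo}(1+t\KK_{oo})^{-1}\KK_{oy}$. For $|t|\le R^{-10\epsilon}$ we have $\|t\KK_{oo}\|\le R^{-7\epsilon}$. Using \eqref{eq:link} and \eqref{eq:inout}, we obtain in this range
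\begin{equation}
\chi'(t)=-\big\langle\KK_{xo}^\dagger\xi_x,\,(1+t\KK_{oo})^{-2}\KK_{oy}\xi_y\big\rangle=-\langle\phi_x,\phi_y\rangle+O\big(R^{-1-9\epsilon/2}\big).
\end{equation}
By \eqref{eq:overlap}, $|\chi(t)-\chi(t')|\ge\frac12c_2R^{-1-4\epsilon}|t-t'|$ for large $n$. Since $w_o\ge R^{-2\epsilon}$, one of the two intervals of length $R^{-10\epsilon}$ that end at $v_o$ lies inside $[-w_o,w_o]$. On it $\int\dd t\,|\chi|^2\gtrsim R^{-2-38\epsilon}$.

Let $\EE_o$ be the average over $v_o$ at fixed $H$ and fixed other $v_z$. The density of $v_o$ is at least $\frac12$, and $|\chi(t)|\le b^2\|\KK_{xy}(t)\|$. Hence, in every realisation,
\begin{equation}\label{eq:pointwise}
\mathbf 1\{(x,y)\text{ is coupled}\}\lesssim b^4R^{2+38\epsilon}\;\EE_o\|\KK_{xy}\|^2 .
\end{equation}

We average \eqref{eq:pointwise} and sum over $\Pi$. Given two sites at distance at least $2(n-l)$, at most $K^l$ sites lie at distance $n$ from both. Translating $x$ to the origin and using \eqref{eq:ward} and \eqref{eq:goodf}, we find
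\[
\sum_{(x,y)\in\Pi}\EE\|\KK_{xy}\|^2\le K^l\sum_y\EE\|\KK_{oy}\|^2\lesssim R^{17\epsilon}\eta^{-1}=R^{1+31\epsilon}.
\]
Together with \eqref{eq:pairs} this gives $b^2R^{2-16\epsilon}\lesssim b^4R^{3+69\epsilon}$, that is,
\begin{equation}
1\lesssim b^2R^{1+85\epsilon}=R^{-1+119\epsilon}=K^{-n/120}.
\end{equation}
This is false for large $n$, which proves Theorem~\ref{th:ext}.\qed

\section{Localised natural orbitals}\label{sec:loc}
In this section we prove Theorem~\ref{th:loc}. Constants depend only on $\Delta$ unless stated otherwise. In particular they are uniform as $\WI\to0$, where the lifetime of a particle diverges.

\subsection{Clusters}
At strong disorder a particle is absorbed close to its starting point, except in rare regions where $H$ has resonances. The next lemma collects these regions into clusters. It is proved in Appendix~\ref{app:clusters}.

\begin{lemma}\label{lem:clusters}
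There is $a_0=a_0(\Delta)$ with the following property. Let $\theta>0$, and let $W$ be large enough, depending on $\Delta$ and $\theta$. For almost every $H$ there is a partition of the lattice into finite clusters such that:
\begin{enumerate}
\item[(i)] $\|O_z\delta_x\|\le\theta^{|x-z|}$ whenever $x$ and $z$ lie in different clusters.
\item[(ii)] $1/w_x\le a_0^{1+\diam\CC}$ for every site $x$ of a cluster $\CC$.
\item[(iii)] For each choice of the origin $o$ there is $L_0<\infty$ such that every sequence of clusters $\CC_0,\dots,\CC_{k+1}$, with $o\in\CC_{k+1}$ and with $\CC_1,\dots,\CC_k$ distinct, obeys
\[
\sum_{i=0}^{k+1}\diam\CC_i\le18(L+L_0),\qquad L=\sum_{i=0}^k\dist(\CC_i,\CC_{i+1}).
\]
\end{enumerate}
\end{lemma}

We fix such an $H$, with all $\tr T_x$ finite, and denote by $\EE_v$ the average over the $v_x$.

\subsection{A self-avoiding expansion}
Deleting a site from the matrix $F$ does not remove its dependence on the bath at that site. Instead we make the bath absorbing, by giving $v_x$ a complex value. For a finite union of clusters $S$ define
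\begin{equation}
B_S=-i+\sum_{z\notin S}c_zT_z,\qquad c_z=v_z-f+i(1-\eta),\qquad U_S=B_S^{-1}O_o^\dagger .
\end{equation}
Here $|c_z|\le3$. Since $\sum_zT_z=1$, we have $B_\emptyset=F-f-i\eta$ and $\im B_S\le-\eta$. The operator $B_S$ does not depend on the $v_z$ with $z\in S$.

We first bound a single step. Let $x,z\notin S$, possibly equal, and let $M_1,M_2$ be independent of $v_x$ and $v_z$. The average over these two variables obeys
\begin{equation}\label{eq:apriori}
\EE_{v_x,v_z}\big\|M_1O_xB_S^{-1}O_z^\dagger M_2\big\|_2^{1/2}\le\frac{C}{w_xw_z}\,\|M_1\|_2^{1/2}\|M_2\|_2^{1/2}.
\end{equation}
To see this, put $O=O_{\{x,z\}}$. A common shift $t$ of the variables adds $tO^\dagger O$ to $B_S$. On the closure of the range of $O$, the operator $\KK(t)=O(B_S+tO^\dagger O)^{-1}O^\dagger$ satisfies $\im\langle\phi,\KK(t)\phi\rangle>0$ for $\phi\ne0$. It is therefore injective with dense range, and $-\KK(0)^{-1}$ is maximally dissipative. By the resolvent identity $\KK(t)=(\KK(0)^{-1}+t)^{-1}$. So (F1) bounds the integral of the square root over any bounded interval of $t$. Integrating over $v_x-v_z$ and using the densities $1/2w_x$ and $1/2w_z$ gives \eqref{eq:apriori}.

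For a cluster $\CC$ outside $S$ we have the two identities
\[
U_S=iO_o^\dagger-i\sum_{x\notin S}c_xT_xU_S,\qquad U_S=U_{S\cup\CC}-B_S^{-1}\sum_{z\in\CC}c_zT_zU_{S\cup\CC}.
\]
Let $M$ be a Hilbert--Schmidt operator that depends only on $H$, and put $m(M,S)=\EE_v\|MU_S\|_2^{1/2}$. We multiply the first identity by $M$. In each term we insert the second identity, with $\CC$ the cluster of $x$. Then we apply \eqref{eq:apriori} with $M_1=MO_x^\dagger$ and $M_2=O_zU_{S\cup\CC}$. By subadditivity of the square root,
\begin{equation}\label{eq:recursion}
m(M,S)\le\|MO_o^\dagger\|_2^{1/2}+\sum_{\CC\not\subset S}\Xi_\CC\,\|MO_\CC^\dagger\|_2^{1/2}\,m(O_\CC,S\cup\CC),\qquad \Xi_\CC=C|\CC|^2\max_{x\in\CC}w_x^{-2}.
\end{equation}
Each iteration visits a new cluster. We start with $S=\emptyset$ and with $M=\mathbf 1_{\CC_0}$, the projection on a cluster. If the remainder tends to zero, as we check below, the result is
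\begin{equation}\label{eq:saw}
\EE_v\big\|\mathbf 1_{\CC_0}GO_o^\dagger\big\|_2^{1/2}\le\sum_{k\ge0}\ \sum_{\CC_1,\dots,\CC_k\ \rm distinct}\big\|\mathbf 1_{\CC_0}O_{\CC_1}^\dagger\big\|_2^{1/2}\prod_{i=1}^k\Xi_{\CC_i}\big\|O_{\CC_i}O_{\CC_{i+1}}^\dagger\big\|_2^{1/2},
\end{equation}
where $\CC_{k+1}$ is the cluster of $o$.

By Lemma~\ref{lem:clusters}(i), $\|O_\CC\delta_x\|\le|\CC|\,\theta^{\dist(x,\CC)}$. For $\Delta\sqrt\theta\le\frac12$ and any two clusters this gives
\[
\|O_\CC O_{\CC'}^\dagger\|_2\le\sum_x\|O_\CC\delta_x\|\,\|O_{\CC'}\delta_x\|\le2|\CC|^2|\CC'|\,\theta^{\dist(\CC,\CC')/2}.
\]
The same bound holds with $\mathbf 1_\CC$ in place of $O_\CC$.

Consider a sequence in \eqref{eq:saw} with total jump length $L$, and put $L'=19(L+L_0+1)$. Since $k\le L+1$, part (iii) gives $\sum_i(1+\diam\CC_i)\le L'$. By part (ii) and $|\CC|\le\Delta^{1+\diam\CC}$, the term of this sequence is at most $C^{L'}\theta^{L/4}$. The sequence, including $\CC_0$, is determined by a walk of length $L'$ from $o$ and by $k+2$ ordered times marked on it. Hence there are at most $C^{L'}$ sequences with a given $L$. Every site of $\CC_0$ lies within distance $L'$ of $o$. We now choose $\theta$ small, depending only on $\Delta$, and obtain
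\begin{equation}\label{eq:fmm}
\sum_xe^{|x|/2}\,\EE_v\big\|\langle x|GO_o^\dagger\big\|^{1/2}\le\sum_{L\ge0}C^{L'}\theta^{L/4}<\infty,
\end{equation}
uniformly in $f$ and $\eta$.

In the remainder after $k$ iterations we use $m(O_{\CC_k},S)\le(\|O_o\|_2/\eta)^{1/2}$. The remaining sum runs over sequences that start at $\CC_0$ and have $L\ge k-1$. The same count, with the origin placed in $\CC_0$, bounds it by the tail of a convergent series. So the remainder tends to zero, and \eqref{eq:fmm} is proved.

\subsection{Pure point spectrum}
The last step is the Simon--Wolff argument~\cite{SW,CH}. By \eqref{eq:fmm} and Fatou's lemma, for almost every $(v,f)$ the sum $\sum_xe^{|x|/2}\|\langle x|GO_o^\dagger\|^{1/2}$ stays bounded along a sequence $\eta\to0$. The norm $\|GO_o^\dagger\|_2$ is monotone in $\eta$, so it is bounded. By the spectral theorem the limit $Y(f)=\lim_{\eta\to0}GO_o^\dagger$ exists in the Hilbert--Schmidt norm, and
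\begin{equation}\label{eq:Y}
(F-f)Y(f)=O_o^\dagger,\qquad \|\langle x|Y(f)\|\le C_{H,v,f}\,e^{-|x|}.
\end{equation}

Fix a typical $v$. Let $N$ be a Borel null set that contains the exceptional $f\in[-1,1]$ and the eigenvalues of $F$. Put $F_t=F+tT_o$ with $|v_o+t|\le w_o$, and let $\mu_t(\cdot)=\tr\big[O_o\mathbf 1_{(\cdot)}(F_t)O_o^\dagger\big]$. By (F2), $\mu_t(N)=0$ for almost every $t$. The resolvent identity gives
\[
(F_t-f-i\eta)^{-1}O_o^\dagger=GO_o^\dagger(1+t\KK_{oo})^{-1}.
\]
Let $f\in[-1,1]\setminus N$. If $1+tO_oY(f)$ is invertible, the right-hand side stays bounded as $\eta\to0$, so that $\int\mu_t(\dd\lambda)(\lambda-f)^{-2}<\infty$. For any finite measure, the set of such $f$ has measure zero with respect to that measure. If it is not invertible, then by compactness it annihilates some $\phi\ne0$, and $Y(f)\phi$ is an eigenvector of $F_t$ with eigenvalue $f$. Thus $\mu_t$ is carried by the eigenvalues of $F_t$, and $O_o$ vanishes on the continuous subspace.

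An eigenvector $\psi$ of $F_t$ with $O_o\psi\ne0$ gives an atom of $\mu_t$, so its eigenvalue $f$ is not in $N$. Then $\psi=-tY(f)O_o\psi$, which decays by \eqref{eq:Y}.

These conclusions hold for almost every $t$, hence for almost every $v_o$. They also hold for every choice of the origin. Since $\sum_xT_x=1$, Theorem~\ref{th:loc} follows.\qed

\section{Localised transient modes}\label{sec:modes}
In this section we prove Theorem~\ref{th:modes}. The diagonal entries of $H$ have a density at most $2/(\WR\WI)$ in the complex plane. Therefore, for $0<q<2$,
\begin{equation}\label{eq:tau}
\sup_{c\in\mathbb C}\EE|H_{xx}-c|^{-q}\le\tau=\frac2{2-q}\Big(\frac{2\pi}{\WR\WI}\Big)^{q/2}.
\end{equation}
We take $q=2-1/\ln K>\frac12$. Then $(K\ln K)^{-q/2}\le e/(K\ln K)$, and $\tau\le1/2K$ if $C_*$ is large.

Let $\Lambda$ be a ball around $o$, and let $H_\Lambda$ be the restriction of $H$ to it. The discriminant of $H_\Lambda$ is a non-zero polynomial in the diagonal entries, so the eigenvalues $z_\alpha$ are almost surely simple. Since $H_\Lambda$ is symmetric, its eigenvectors can be normalised by $\sum_xr_\alpha(x)^2=1$. Then $\sum_\alpha r_\alpha(x)r_\alpha(y)=\delta_{xy}$ and $\|r_\alpha\|\ge1$.

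Fix $x\in\Lambda$ and vary $H_{xx}$ alone. We have $\partial z_\alpha/\partial H_{xx}=r_\alpha(x)^2$. So, for almost every $H_{xx}$, the eigenvalues with $r_\alpha(x)\ne0$ avoid the spectrum of $H_{\Lambda\setminus x}$. By the Schur complement formula they are the solutions of $\Sigma(z)=H_{xx}$, where $\Sigma$ is a rational function that does not depend on $H_{xx}$. For $y\ne x$,
\[
|r_\alpha(y)/r_\alpha(x)|=\Phi(z_\alpha),\qquad \Phi(z)=\big|(H_{\Lambda\setminus x}-z)^{-1}(x',y)\big|,
\]
where $x'$ is the neighbour of $x$ towards $y$. For $y=x$ we put $\Phi=1$.

On a tree, $\Phi$ is a product of $|x-y|$ factors $|H_{uu}-c_u|^{-1}$ along the path from $x'$ to $y$. Each $c_u$ is independent of the diagonal entries at $u$ and at the preceding sites. Integrating these entries in order gives $\EE\,\Phi(z)^q\le\tau^{|x-y|}$. The change of variables $H_{xx}=\Sigma(z)$ has the Jacobian $|r_\alpha(x)|^{-4}$, and all eigenvalues lie in a bounded set independent of $\Lambda$. Hence
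\[
\EE\sum_\alpha|r_\alpha(x)|^{4-q}|r_\alpha(y)|^q\le C\tau^{|x-y|}.
\]
Adding the same bound with $x$ and $y$ exchanged, we find
\begin{equation}\label{eq:corr}
\EE\sum_\alpha|r_\alpha(x)r_\alpha(y)|^2\le C(2K)^{-|x-y|},
\end{equation}
with $C$ independent of $\Lambda$, $x$ and $y$.

It remains to take the infinite-volume limit. By \eqref{eq:corr} the quantity
\[
Z_\Lambda=\sum_\alpha\sum_{x,y}(2K)^{-|x|}(3/2)^{|x-y|}|r_\alpha(x)r_\alpha(y)|^2
\]
has a bounded mean. By Fatou's lemma, almost surely $Z_\Lambda\le Z<\infty$ along some sequence of growing balls. Since $\|r_\alpha\|\ge1$, the weights $\sum_x(2K)^{-|x|}|r_\alpha(x)|^2$ add up to at most $Z$. We number the modes $\alpha=1,2,\dots$ by decreasing weight, so that $|r_\alpha(y)|^2\le(2K)^{|y|}Z/\alpha$.

Along a further subsequence every $z_\alpha$ and every $r_\alpha(y)$ converges. Each non-zero limit solves the eigenvalue equation of $H$, and the bound on $Z_\Lambda$ gives its decay \eqref{eq:complete}. Finally, for all $k$ and $L$,
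\[
\sum_{\alpha>k}|r_\alpha(x)|^2\le\sum_{\alpha>k}\sum_y|r_\alpha(x)r_\alpha(y)|^2\le(2K)^{|x|}Z\Big[\frac Zk\sum_{|y-x|\le L}(2K)^{|y|}+(2/3)^L\Big].
\]
These tails are small uniformly along the sequence. The completeness relation therefore passes to the limit, with absolute convergence. Discarding the zero limits proves Theorem~\ref{th:modes}.\qed

\section{Relation to earlier work}\label{sec:earlier}
The lattice model, the distinction between its two transitions, and phase IV are due to Thompson, Huang and Kamenev~\cite{THK}, whose evidence is numerical and concerns $\mathbb Z^3$. Localisation of stationary states in other Lindbladian models was studied, by numerical and physical arguments, in Refs.~\cite{Yusipov,Beck,Cros}. Equation~\eqref{eq:sum} is the lattice counterpart of the representation of $\Hst$ as time-averaged bath noise, which Ref.~\cite{PB} obtains at large channel number.

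For closed systems on the Bethe lattice, absolutely continuous spectrum at weak disorder was proved by Klein~\cite{Klein}, and a short proof was given recently in Ref.~\cite{JL}. These proofs use the recursion for the scalar Green function, which $\Fst$ does not obey. The idea that distant resonances delocalise a state goes back to Levitov~\cite{Levitov} for long-range hopping. On trees it was made rigorous by Aizenman and Warzel~\cite{AW}, and for matrix-valued potentials of finite size by Shamis~\cite{Shamis}. Section~\ref{sec:ext} follows this idea. The difference is that the coupling of two resonances is unknown here and has infinitely many channels. We bound it from below through the bath between them, using Lemma~\ref{lem:spread} and the positivity of the Gram matrix of the signals.

Section~\ref{sec:loc} uses the fractional moment method of Aizenman and Molchanov~\cite{AM}. The way (F1) is applied in \eqref{eq:apriori} comes from its continuum version~\cite{AENSS}. The two-ball argument of Appendix~\ref{app:clusters} is borrowed from multiscale analysis~\cite{vDK}. The expansion \eqref{eq:recursion} relies on $\sum_xT_x=1$, which says that every particle is eventually absorbed by some bath.

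That complex disorder dilutes resonances, and so favours localisation, is known in the physics literature~\cite{DTK,Hyp}. Equation~\eqref{eq:tau} expresses this effect. We use it to place the localised modes inside the range of Theorem~\ref{th:ext}.

\section{Conclusion}\label{sec:concl}
With uniformly distributed site energies and on-site rates, the modular Hamiltonian on the Bethe lattice has an extended and a localised phase. At weak disorder it has no normalisable eigenvector anywhere in its spectrum. At strong disorder of either kind all natural orbitals decay exponentially, and the same is true on $\mathbb Z^d$. In particular, the extended steady state seen numerically in Ref.~\cite{THK} cannot persist to arbitrarily strong potential disorder, however weak the dissipation.

The steady state and the relaxation towards it can lie in different phases. In the range \eqref{eq:IV}, at large $K$, the transient modes are localised and the natural orbitals are not. The proofs suggest the reason: a resonance of two modes requires two complex eigenvalues to match, whereas a resonance of two orbitals requires only two real occupations to match.

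The thresholds $W_1$ and $W_0$ are not sharp, and we prove nothing about $\Hst$ between them. Absolute continuity of the spectrum in Theorem~\ref{th:ext}, the level statistics in both phases, and an extended phase on $\mathbb Z^3$ remain open.

\appendix
\numberwithin{equation}{section}

\section{Spreading of the signal}\label{app:spread}
In this appendix we prove Lemma~\ref{lem:spread}. We show that if the signal did not spread, $u_E(o)$ would be an entire function of $E$.

\paragraph{A polynomial solution.} Root the tree at $o$. Put $e(o)=0$, and $e(z)=1/(K+1)$ for $|z|=1$. For $z\ne o$ with parent $z^-$, assign to each child $z^+$ the value
\begin{equation}
e(z^+)=\frac1K\Big[(E-H^\dagger_{zz})\,e(z)-e(z^-)\Big].
\end{equation}
Then $(H^\dagger-E)e=\delta_o$ at every site, and $e(z)$ is a polynomial in $E$ of degree less than $|z|$.

Along a ray from $o$, the numbers $y_k=K^{k/2}e(z_k)$ obey $y_{k+1}=c_ky_k-y_{k-1}$, with $c_k=(E-H^\dagger_{z_kz_k})/\sqrt K$. For $E\in J$, all $c_k$ lie within $3h/\sqrt K$ of one number $c\in[-2,2]$. Hence
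\begin{equation}\label{eq:growth}
|e(z)|\le C\lambda^{|z|}K^{-|z|/2},\qquad E\in J,
\end{equation}
with $\lambda=3+3h/\sqrt K$.

At fixed $K$, Eq.~\eqref{eq:growth} also holds with any given $\lambda>1$, provided $h$ is small enough. Indeed, for constant $c\in[-2,2]$ the $k$-step transfer matrix consists of Chebyshev polynomials and has norm at most $Ck$. We fix $k$ with $2Ck\le\lambda^k$. For small $h$, continuity then bounds every perturbed $k$-step matrix by $\lambda^k$.

\paragraph{An ellipse around the spectrum.} Let $E_*=2\sqrt K+h$. The spectrum of $H^\dagger$ lies in the rectangle $\mathcal R=\{|\operatorname{Re}E|\le E_*,\ 0\le\im E\le h\}$. In the coordinate $\zeta=(E+ih)/E_*$ the segment $J$ is $[-1,1]$, and on $\mathcal R$ we have $|\operatorname{Re}\zeta|\le1$ and $0<\im\zeta\le2h/E_*$. Let $\Omega_\varrho$ be the open ellipse with foci $\zeta=\pm1$ whose semi-axes add up to $\varrho$. It always contains $\mathcal R$ for $\varrho=6$. For any given $\varrho>1$, it contains $\mathcal R$ once $h$ is small.

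We can therefore arrange that
\begin{equation}\label{eq:cond}
\lambda\varrho<K^\epsilon
\end{equation}
in two cases. The first is any $K\ge2$ with $W$ small enough. The second is $W\le K^{0.508}$ with $K$ large, because then $\lambda\varrho\le18(1+2K^{0.008})<K^{1/120}$. This defines $W_1(K)$.

\paragraph{Approximation by polynomials.} Let $P_n(E)=\sum_{|z|\le n}e(z)\psi(z)$, a polynomial of degree less than $n$. The matrix $H^\dagger$ is symmetric and $(H^\dagger-E)u_E=\psi$, so Green's identity on the ball of radius $n$ gives
\begin{equation}
P_n(E)-u_E(o)=\sum_{|z|=n}\sum_{z^+}\big[e(z)u_E(z^+)-e(z^+)u_E(z)\big].
\end{equation}
Suppose that the inequality \eqref{eq:spread} fails for all large $n$. By \eqref{eq:growth}, the norm of the right-hand side in $L^2(J)$ is then at most $C(\lambda K^{-\epsilon})^n$.

The classical inequalities of Nikolskii and Bernstein give $\sup_{\Omega_\varrho}|P|\le Cn\varrho^n\|P\|_{L^2(J)}$ for a polynomial of degree at most $n$. We apply this to $P_{n+1}-P_n$. By \eqref{eq:cond}, the $P_n$ converge uniformly on $\Omega_\varrho$, and the limit equals $u_E(o)$ on $J$. The set $\Omega_\varrho\setminus\mathcal R$ is connected and contains $J$. So $u_E(o)$, which is analytic outside $\mathcal R$, extends to an entire function. It vanishes at infinity and is therefore zero. Then $\psi(o)=-\lim_{E\to\infty}Eu_E(o)=0$, contrary to the assumption.\qed

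\section{Construction of the clusters}\label{app:clusters}
In this appendix we prove Lemma~\ref{lem:clusters}. Let $B(x,r)$ be the closed ball of radius $r$ around $x$. We put $\kappa=(2\Delta)^{-57}$ and $a_0=2/\kappa$, and let $\sigma\in(0,1)$ be a small number to be chosen.

\paragraph{A local criterion.} Let $g(x,z;E)$ be the kernel of $(H-E-i0)^{-1}$. It is symmetric in $x$ and $z$. By Plancherel's theorem,
\begin{equation}\label{eq:planch}
\|O_z\delta_x\|^2=\frac{Q_z}\pi\int_{\mathbb R}\dd E\,|g(x,z;E)|^2\le1 .
\end{equation}
Let $d=|x-z|\ge1$ and $r=\lfloor(d-1)/2\rfloor$. The balls $B(x,r)$ and $B(z,r)$ are disjoint. Each has at most $\Delta^d$ sites and at most $\Delta^d$ outgoing edges. Let $g_B$ be the resolvent kernel of the restriction of $H$ to a ball $B$, and put
\[
I_x=\big\{E\in\mathbb R:\ |g_{B(x,r)}(x,u;E)|\ge\sigma^d\text{ for some }u\text{ with }|u-x|=r\big\}.
\]
The set $I_z$ is defined in the same way. We call the pair $(x,z)$ \emph{bad} if $I_x\cap I_z\ne\emptyset$, or if $Q_u<\sigma^d\WI$ for some $u$ with $|u-z|=r+1$. This depends only on $H$ in $B(x,2d)$.

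Suppose that the pair is not bad. For $E\notin I_x$ we use
\[
g(x,z)=-\sum_{(u,u')}g_{B(x,r)}(x,u)\,g(u',z),
\]
where the sum runs over the edges that leave $B(x,r)$. By the Cauchy--Schwarz inequality and \eqref{eq:planch}, these energies contribute at most $(\sigma\Delta)^{2d}$ to $\|O_z\delta_x\|^2$. The remaining energies lie outside $I_z$, and for them we expand around $z$. This gives the same bound with an extra factor $\max_{u'}Q_z/Q_{u'}\le\sigma^{-d}$. Altogether
\begin{equation}\label{eq:notbad}
\|O_z\delta_x\|^2\le2(\sigma\Delta^2)^d .
\end{equation}
Only ratios of rates have appeared, so the bound is uniform in $\WI$.

\paragraph{Bad pairs are rare.} The kernel $g_B(x,u)$ is a sum over self-avoiding walks from $x$ to $u$. Up to sign, each walk contributes a product of factors $(H_{yy}-c_y)^{-1}$, where $c_y$ is independent of the diagonal entries at $y$ and at the preceding sites. Also $\sup_c\EE|H_{yy}-c|^{-1/2}\le CW^{-1/2}$. As in Ref.~\cite{AM}, for large $W$ and $|u-x|=r$ it follows that
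\[
\EE|g_{B(x,r)}(x,u;E)|^{1/2}\le2\big(C\Delta W^{-1/2}\big)^{r+1}\le2\big(C\Delta W^{-1/2}\big)^{d/2}.
\]
Each $|g_B(x,u;E)|^2$ is a rational function of $E$ of degree at most $2|B|$ that vanishes at infinity. So $I_x$ is compact and has at most $2\Delta^{2d}$ boundary points. If $I_x$ and $I_z$ intersect, a boundary point of one lies in the other. The two sets are independent. By the Markov inequality and \eqref{eq:tails},
\begin{equation}\label{eq:pbad}
\PP\big((x,z)\text{ is bad}\big)\le8\Delta^{3d}\sigma^{-d/2}\big(C\Delta W^{-1/2}\big)^{d/2}+2\Delta^d\sigma^{2d}.
\end{equation}

\paragraph{Clusters.} We call a ball $B(x,n)$ with $n\ge1$ \emph{bad} if $1/w_x>a_0^n$, or if $n=2d$ and some pair $(x,z)$ with $|x-z|=d$ is bad. This event depends only on $H$ inside the ball. We choose first $\sigma$ small and then $W$ large. By \eqref{eq:tails} and \eqref{eq:pbad} we can ensure that a ball of radius $n$ is bad with probability at most $\kappa^n$, and that the right-hand side of \eqref{eq:notbad} is at most $\theta^{2d}$.

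The clusters are the classes of the finest partition in which every bad ball lies within one class. A bad pair lies in a bad ball, which gives (i). If $\CC$ is finite and $x\in\CC$, the ball $B(x,1+\diam\CC)$ is not contained in $\CC$, so it is not bad. This gives (ii).

\paragraph{The clusters are small.} Consider families of disjoint bad balls whose radii add up to $s$ and whose centres lie on a walk of length at most $55s$ from $o$. There are at most $\Delta^{55s}\,2^{55s+1}\,2^{s-1}\le(2\Delta)^{56s}$ choices of the walk, the centres and the radii. By independence, each choice consists of bad balls with probability at most $\kappa^s$. By the Borel--Cantelli lemma there is, almost surely, a number $L_0$ such that no such family has $s>L_0$.

Let $u\ne u'$ lie in one cluster. They are joined by a finite chain of intersecting bad balls. By the Vitali lemma, the chain has a disjoint subfamily such that every ball of the chain lies inside a selected ball with its radius tripled. The tripled balls form a chain from $u$ to $u'$, from which we remove repetitions. We obtain disjoint bad balls in the cluster, of total radius $s$, and a walk from $u$ to $u'$ through their centres of length at most $6s$. In particular $|u-u'|\le6s$.

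If a cluster were infinite, we could keep $u$ fixed and make $s$ arbitrarily large. Joining $o$ to $u$ would give a walk of length $|u|+6s\le55s$, contrary to the definition of $L_0$. So all clusters are finite.

Now take a sequence as in (iii). In each of its clusters we apply the construction to a pair of sites at maximal distance. This gives a total radius $s_\CC\ge\frac16\diam\CC$, with $s_\CC=0$ for a single site. Let $s$ be the sum of the $s_\CC$ over the distinct clusters. All the selected balls are disjoint. A cluster can be crossed between any two of its sites, through all its selected centres, in at most $18s_\CC$ steps. Each cluster occurs at most three times in the sequence. So all the centres lie on a walk from $o$ of length at most $L+54s$. Hence either $s<L$ or $s\le L_0$, and
\[
\sum_i\diam\CC_i\le18s\le18(L+L_0).
\]
The same holds for each of the countably many choices of the origin. This proves (iii).\qed

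\end{document}
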